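# Exact Risk of MDL Estimators with Minimax Redundancy for Linear Regression and Simple ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum description length (MDL) estimators based on two-stage codes for two-layer ReLU networks whose output weights are unknown. Takeishi and Takeuchi bounded the Rényi risk of such an estimator by $O(d^2\log n/n)$ plus a term of order $d$, where $d$ is the input dimension and $n$ is the sample size. We replace this by a bound on the Kullback–Leibler risk with an exact leading constant. For linear regression with random design, we construct a two-stage code whose redundancy and risk are given by explicit functions of the Fisher eigenvalues. We prove that, up to lower-order terms, no two-stage code has smaller redundancy, and no code with bounded codewords and the same redundancy has smaller risk. The results apply to arbitrary hidden weights once the effective dimension is large enough. For wide random networks with fixed $d$, the risk is asymptotic to an explicit constant times $n^{-(d+2)/(2d+1)}$.

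**Index Terms.** Minimum description length, two-stage code, minimax redundancy, gain-shape quantization, neural network.

## I. Introduction

Neural networks often generalize well although they have more parameters than training examples. The MDL principle offers one explanation: a model that compresses the data also predicts it. Barron and Cover [2] made this precise by bounding the risk of an MDL estimator by the redundancy of its two-stage code.

Takeishi and Takeuchi [1] applied this theory to a ReLU network with $d$ inputs, $m$ hidden nodes and noise variance $\sigma^2$, in which only the output weights are estimated. They assume that $D_0=d(d+3)/2$ vectors built from the hidden weights are nearly orthonormal, and they encode only those directions. Their main result [1, Theorem 4] bounds the Rényi risk by

$$
\frac{\alpha D_0\log n}{2n}+O\Big(\frac1n\Big)+\text{(truncation term)},\tag{1}
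$$

where $\alpha>1$ is the weight on the parameter description length. For wide random networks the truncation term is about $0.02\,d/\sigma^2$, so (1) does not tend to zero.

In this paper we determine the best redundancy, and the best risk that can accompany it. Let $a_i$ be the eigenvalues of the Fisher information matrix of the sample. They determine a water level $\nu$ and a number $N=\sum_i(1-\nu/a_i)_+$. When $\nu$ is large, our code has, up to errors $o(\nu)$ and $o(\nu/n)$ respectively,

$$
\text{redundancy}=\frac\alpha2\sum_{a_i>\nu}\log\frac{a_i}{\nu}+\frac{\nu-N}{2},\qquad
\text{Kullback–Leibler risk}=\frac{\nu+N}{2n}.
$$

The first value is optimal among all two-stage codes. The second is optimal among bounded codes that attain the first, and it is within a factor $1+\alpha$ of the minimax risk over all estimators. No orthogonality assumption is needed. For example, for random hidden weights with $d^3\ll n\ll d^5$ and $m\ge n$, our code uses exactly $D_0$ directions and its risk is asymptotic to $(1+\alpha)d^2/(4n)$. Both the logarithm and the truncation term in (1) disappear.

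Our code groups similar eigenvalues into blocks and describes each block by a line and a position on that line. The main difficulty is to choose one fixed set of lines for which the quantization error does not align with the noise, whatever the true parameter is.

Section II fixes the notation. Section III proves the upper and lower bounds for linear regression, and Section IV applies them to ReLU networks. Two lemmas are proved in the appendices.

### A. Related Works

The Fisher spectrum of these networks was studied in [4], [5], and the harmonic expansion of the ReLU is given by Bach [6]. The exponent $(d+2)/(2d+1)$ is the one that kernel and random feature regression give for this spectrum [7], [8], and we do not claim it as new. For unrestricted estimators on an ellipsoid, Pinsker [9] found the exact asymptotic minimax risk, and Pathak, Wainwright and Xiao [10] treated random designs up to constant factors.

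Concerning MDL, Zhang [11] and Brinda and Klusowski [12] removed logarithmic factors from bounds of Barron–Cover type. For fixed designs, Mourtada [13] characterized the minimax redundancy of unrestricted codes up to constant factors, and Dwivedi et al. [14] studied codes based on ridge regression. To our knowledge, the exact risk compatible with minimax two-stage redundancy has not been determined before.

Several ingredients are borrowed. Gain-shape quantization is classical [15], as is the blockwise covering of ellipsoids [16]. The closest construction is that of Zhu and Lafferty [17], who use random blockwise gain-shape codes for estimation under a bit budget. Their encoder may be designed freely, whereas ours must minimize description length over a fixed codebook. Our converse combines a Gaussian prior, as in [9], with indirect rate-distortion theory [18]. Donoho [19] observed in a Bayesian setting that estimation by optimal compression can double the risk.

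## II. MDL Estimator, Redundancy and Risk

Let $p_v(y|x)$, $v\in\mathbb R^m$, be conditional densities, and let $V=\{v:\|v\|\le1\}$. We observe $n$ independent pairs $(x^n,y^n)$ with conditional density $p^*=p_{v^*}$, where $v^*\in V$.

A *two-stage code* $\mathcal C=(\ddot V_n,L)$ consists of a countable set $\ddot V_n\subset\mathbb R^m$ and lengths with $\sum_{v\in\ddot V_n}e^{-L(v)}\le1$. It does not depend on the data. Like the product grid of [1], it may contain points outside $V$. We call it *bounded* if $\ddot V_n\subset3V$. For a fixed $\alpha>1$, put

$$
\ddot v=\arg\min_{v\in\ddot V_n}\{-\log p_v(y^n|x^n)+\alpha L(v)\},\qquad
\ddot p=p_{\ddot v},\qquad q(y^n|x^n)=\ddot p(y^n|x^n)e^{-\alpha L(\ddot v)}.
$$

We evaluate the code by

$$
\mathrm{Red}(\mathcal C)=\sup_{v^*\in V}\mathbb E\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)},\qquad
\mathrm{Risk}(\mathcal C)=\sup_{v^*\in V}\mathbb E\,D_{KL}(p^*\|\ddot p),
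$$

where $D_{KL}$ is averaged over a fresh input. The letter $C$ denotes positive constants that depend at most on $\alpha$ and may change from line to line.

### A. The Barron–Cover Inequality

The Rényi divergence of order $\lambda\in(0,1)$ is $d_\lambda(p^*,p)=-(1-\lambda)^{-1}\log\mathbb E\,[p(y|x)/p^*(y|x)]^{1-\lambda}$.

**Theorem 1** ([2], [3]; see [1, Theorem 1]). *For every two-stage code, every true density $p^*$ and $0<\lambda\le1-1/\alpha$,*

$$
\mathbb E\,d_\lambda(p^*,\ddot p)\le\frac1n\,\mathbb E\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)}.
$$

## III. Linear Regression Model

Let $y=X(x)^Tv+\sigma\xi$, where $X(x)\in\mathbb R^m$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Assume that $J=\mathbb E[XX^T]$ is finite and nonzero. The Fisher information matrix of the sample is $A=nJ/\sigma^2$. We work in its eigenbasis, with eigenvalues $a_1\ge\dots\ge a_m$, and write $\|u\|_A^2=u^TAu$. A Gaussian computation and Jensen's inequality give

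$$
D_{KL}(p_v\|p_u)=\frac{\|u-v\|_A^2}{2n},\qquad d_\lambda(p_v,p_u)\le\lambda\,D_{KL}(p_v\|p_u).\tag{2}
$$

The function $F(u)=\sum_{a_i>u}(\alpha-u/a_i)$ is nonincreasing, right-continuous and positive near zero. Hence there is a unique *water level* $\nu>0$ with

$$
\sum_{a_i>\nu}\Big(\alpha-\frac\nu{a_i}\Big)\le\nu\le\sum_{a_i\ge\nu}\Big(\alpha-\frac\nu{a_i}\Big).\tag{3}
$$

Define $\ell=\log(3+n+\operatorname{tr}A)$ and

$$
D=\#\{i:a_i>\nu\},\qquad N=\sum_{i\le D}\Big(1-\frac\nu{a_i}\Big),\qquad
\Psi=\frac\alpha2\sum_{i\le D}\log\frac{a_i}\nu+\frac{\nu-N}2 .
$$

These quantities satisfy

$$
N+(\alpha-1)D\le\nu\le a_1\le e^\ell,\qquad \max\{\nu,\Psi\}\le\sqrt{\alpha\operatorname{tr}A}.\tag{4}
$$

The claims about $\nu$ follow from (3) and $\#\{i:a_i\ge\nu\}\le\operatorname{tr}A/\nu$. For $\Psi$, the continuous function $u+\sum_{a_i>u}(\alpha\log(a_i/u)-1+u/a_i)$ has right derivative $1-F(u)/u$, so its minimum is $2\Psi$. It is bounded above by $u+\alpha\operatorname{tr}A/u$.

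**Assumption 1.** For some $\kappa\ge1$, we have $\mathbb E\exp\big(\|X\|^2/(\kappa\sigma^2)\big)\le2$ and

$$
\varepsilon:=\ell\sqrt{\kappa/\nu}\le\varepsilon_0,
$$

where $\varepsilon_0\in(0,1)$ is a sufficiently small constant depending only on $\alpha$.

### A. Risk Bound and Converse for Linear Regression

**Theorem 2.** *There is a bounded two-stage code $\mathcal C_n$, determined by $n$, $A$ and $\alpha$, with the following properties.*

1. *Without Assumption 1, $\mathrm{Red}(\mathcal C_n)\le\Psi+N/2+C\ell\sqrt\nu$.*
2. *Under Assumption 1,*

$$
\mathrm{Red}(\mathcal C_n)\le\Psi+C\varepsilon\nu,\qquad
\mathrm{Risk}(\mathcal C_n)\le\frac{\nu+N+C\sqrt\varepsilon\,\nu}{2n}.
$$

**Theorem 3.** *Under Assumption 1, the following hold.*

1. *Every two-stage code satisfies $\mathrm{Red}(\mathcal C)\ge\Psi-C\varepsilon\nu$.*
2. *If $\mathcal C$ is bounded and $\mathrm{Red}(\mathcal C)\le\Psi+\delta\nu$ with $\delta\ge0$, then*
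$$
\mathrm{Risk}(\mathcal C)\ge\frac{\nu+N-C\sqrt{\delta+\varepsilon}\,\nu}{2n}.
$$
3. *Every estimator $\hat v$ with values in $\mathbb R^m$ satisfies*
$$
\sup_{v^*\in V}\mathbb E\,D_{KL}(p^*\|p_{\hat v})\ge\frac{\nu+N-C\varepsilon\nu}{2(1+\alpha)n}.
$$

*Remark:* By (3), $N\le\nu\le\max\{\alpha k,a_{k+1}\}$ for every $k\le m$, where $a_{m+1}=0$. Thus $k$ directions cost $O(k/n)$ in risk, and all the others together cost a single eigenvalue. The corresponding terms in [1, Corollary 1] are $k\log n/n$ and the sum of the remaining eigenvalues.

### B. Design of Two-Stage Code

The following lemma provides the code for one block. Its second part controls every nearly optimal quantization of a noisy observation. This will let us pass from the population Fisher information to the empirical one.

**Lemma 1.** *Let $k\ge1$, $0<s<1$ and $T\ge1$, and let $\Theta\subset\mathbb R^k$ be finite. Suppose that $k$, $1/s$ and $\log|\Theta|$ are at most $e^T$. Then there is a set $\mathcal U$ of unit vectors with*

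$$
\log|\mathcal U|\le\frac k2\log\frac1s+CT
$$

*such that the union of lines $\mathcal L=\mathbb R\,\mathcal U$ has the following properties.*

1. *$\operatorname{dist}(Y,\mathcal L)^2\le s\|Y\|^2$ for all $Y\in\mathbb R^k$.*
2. *Let $\theta\in\Theta$ and $Y=\theta+\zeta$ with $\zeta\sim\mathcal N(0,I_k)$. Put $B=s\|\theta\|^2+k$ and $\delta(c)=\|Y-c\|^2-\operatorname{dist}(Y,\mathcal L)^2$. With probability at least $1-2e^{-T}$, all $c\in\mathcal L$ satisfy*
$$
\|c-\theta\|^2\le s\|\theta\|^2+(1-s)k+C\sqrt{B(\delta(c)+T)}+C(\delta(c)+T).
$$

The proof is in Appendix A.

If $D=0$, then $\nu=a_1$ and $N=0$, and the code $\{0\}$ with $L=0$ satisfies Theorem 2. Assume therefore that $D\ge1$, so that $\nu\ge\alpha-1$.

For $v\in\mathbb R^m$, define $\theta(v)=(\sqrt{a_i}\,v_i)_{i\le D}$. Put $h=\ell/\sqrt\nu$, and assign each $i\le D$ to the block $j=\lceil h^{-1}\log(a_i/\nu)\rceil$. Let $k_j$ be the size of block $j$, let $s_j=e^{-jh}$, and let $K$ be the number of nonempty blocks. A superscript $(j)$ denotes restriction to block $j$. By (4), $\log(a_1/\nu)\le C\ell$ and $Dh\le C\ell\sqrt\nu$. Hence, for $i$ in block $j$,

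$$
e^{-h}\frac\nu{a_i}\le s_j\le\frac\nu{a_i},\qquad K\le C\sqrt\nu,\qquad
N\le\sum_j(1-s_j)k_j\le N+C\ell\sqrt\nu.\tag{5}
$$

Let $\Theta_j$ consist of the points of $D^{-1/2}\mathbb Z^{k_j}$ of norm at most $\sqrt{a_1}$. Then $\log|\Theta_j|\le CD\ell$ and $\log(1/s_j)\le C\ell$. Take $T=C_0\ell$, where $C_0=C_0(\alpha)\ge10$ is so large that Lemma 1 applies to every block and $De^{-2T}\le\min\{1,\nu\}$. Let $\mathcal U_j$ and $\mathcal L_j$ be the resulting sets, and let $\mathcal L=\prod_j\mathcal L_j$. The code $\mathcal C_n$ is

$$
\ddot V_n=\big\{v\in3V:\ v_i=0\text{ for }i>D,\quad\theta(v)^{(j)}\in e^{-T}\mathbb Z\cdot\mathcal U_j\text{ for all }j\big\},
$$

with the constant length $L=\log|\ddot V_n|$. We identify a codeword $v$ with $c=\theta(v)$. Each line carries at most $6\sqrt{a_1}e^T+1$ admissible points, so (5) gives

$$
L\le\frac12\sum_{i\le D}\log\frac{a_i}\nu+C\ell\sqrt\nu.\tag{6}
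$$

For $Y\in\mathbb R^D$, obtain $Q(Y)$ by projecting each block onto its nearest line and rounding the position on that line to $e^{-T}\mathbb Z$. Then

$$
\|Y-Q(Y)\|^2\le\operatorname{dist}(Y,\mathcal L)^2+\min\{1,\nu\},\qquad
\operatorname{dist}(Y,\mathcal L)^2\le\sum_js_j\|Y^{(j)}\|^2.\tag{7}
$$

Since $a_i>\nu$ for $i\le D$, the triangle inequality shows that

$$
v^*\in V\text{ and }\|Q(Y)-\theta(v^*)\|^2\le4\nu\quad\Longrightarrow\quad Q(Y)\text{ is a codeword}.\tag{8}
$$

### C. Proof of Theorem 2

Write $v^*=v'+v''$, where $v'$ contains the first $D$ coordinates, and let $\theta^*=\theta(v^*)$. By (5) and the definition of $D$,

$$
\sum_js_j\|\theta^{*(j)}\|^2\le\nu\|v'\|^2,\qquad\|v''\|_A^2\le\nu\|v''\|^2.\tag{9}
$$

By (7)–(9), $Q(\theta^*)$ is a codeword $\bar v$ with $\|\bar v-v^*\|_A^2\le\nu+\min\{1,\nu\}$. The redundancy at $v^*$ is at most $\frac12\|\bar v-v^*\|_A^2+\alpha L$. Together with (6), this proves part 1.

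Part 2 needs two concentration results. First, for $w_i\ge0$ and independent standard Gaussian variables $g_i$, we have by [20, Lemma 1]

$$
\Pr\Big\{\Big|\sum_iw_i(g_i^2-1)\Big|>2\|w\|\sqrt r+2r\max_iw_i\Big\}\le2e^{-r}.\tag{10}
$$

The second is a standard consequence of the matrix Bernstein inequality, derived in Appendix B.

**Lemma 2.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. in a separable Hilbert space, with $\mathbb E\exp(\|\psi_1\|^2/\eta)\le2$ and $\Sigma=n\mathbb E[\psi_1\otimes\psi_1]\preceq I$. Let $\ell$ be any number with $\ell\ge\max\{1,\log n\}$ and $\ell\sqrt\eta\le1$. With probability at least $1-Ce^{-8\ell}$, the operator norm of $\sum_t\psi_t\otimes\psi_t-\Sigma$ is at most $C\ell\sqrt\eta$.*

Let $Z$ be the $n\times m$ matrix with rows $X(x_t)^T/\sigma$. The normalized responses are $\mathbf y=Zv^*+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,I_n)$. Apply Lemma 2 to $(A+\nu I)^{-1/2}X/\sigma$ with $\eta=\kappa/\nu$. This gives an event $\mathcal E$, determined by $x^n$ and of probability at least $1-Ce^{-8\ell}$, on which

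$$
|u^T(Z^TZ-A)w|\le C\varepsilon\|u\|_{A+\nu I}\|w\|_{A+\nu I}\qquad\text{for all }u,w.\tag{11}
$$

We use throughout that $1\le\ell\sqrt\nu\le\varepsilon\nu$.

*Step 1: Reduction to Euclidean quantization.* Fix $x^n\in\mathcal E$. Let $U$ consist of the first $D$ columns of $Z$, the $i$-th divided by $\sqrt{a_i}$, and let $G=U^TU$. By (11),

$$
\|G-I\|_2\le C\varepsilon,\qquad\|U^TZv''\|\le C\varepsilon\sqrt\nu.\tag{12}
$$

Thus $G$ is invertible, and $\zeta=G^{-1/2}U^T\boldsymbol\xi$ is standard Gaussian given $x^n$. Let $\bar\theta$ be $\theta^*$ rounded coordinatewise toward zero to $D^{-1/2}\mathbb Z^D$, and put $Y=\bar\theta+\zeta$. Then $\|\bar\theta-\theta^*\|\le1$, and the first inequality in (9) also holds for $\bar\theta$.

Outside a conditional probability $Ce^{-8\ell}$, part 2 of Lemma 1 holds in every block, and

$$
\|\zeta\|^2\le C\nu,\qquad\sum_js_j\|Y^{(j)}\|^2-\|\zeta\|^2\le\nu\|v'\|^2-N+C\varepsilon\nu.\tag{13}
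$$

To see the second inequality, expand its left side as

$$
\sum_js_j\|\bar\theta^{(j)}\|^2+2\sum_js_j\langle\bar\theta^{(j)},\zeta^{(j)}\rangle-\sum_j(1-s_j)\|\zeta^{(j)}\|^2.
$$

The middle term is Gaussian with variance at most $4\nu$, and the last is controlled by (5) and (10). We call the intersection of all these events, including $\mathcal E$, the *good event*.

As $L$ is constant, $\ddot c=\theta(\ddot v)$ minimizes over the codewords the function

$$
\begin{aligned}
H(c)&=\|\mathbf y-Uc\|^2-\|\mathbf y-U\theta^*\|^2\\
&=(c-\theta^*)^TG(c-\theta^*)-2(c-\theta^*)^T\big(G^{1/2}\zeta+U^TZv''\big).
\end{aligned}
$$

On the good event, (12) and (13) allow us to replace $G$ by $I$, drop $U^TZv''$, and replace $\theta^*$ by $\bar\theta$, with total error at most $C\varepsilon(\nu+\|c-\bar\theta\|^2)$. Since $\|c-\bar\theta\|\le\|Y-c\|+\|\zeta\|$, we obtain

$$
\big|H(c)-\|Y-c\|^2+\|\zeta\|^2\big|\le C\varepsilon\big(\nu+\|Y-c\|^2\big)\qquad\text{for all }c\in\mathbb R^D.\tag{14}
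$$

*Step 2: Risk.* For $c\in\mathcal L$, let $\delta(c)=\|Y-c\|^2-\operatorname{dist}(Y,\mathcal L)^2$, which is the sum of the corresponding block quantities. Sum the bounds of Lemma 1 and apply the Cauchy–Schwarz inequality. The values of $B$ add up to at most $\nu+D\le C\nu$, and $KT\le C\varepsilon\nu$. Using (5) and $\|\bar\theta-\theta^*\|\le1$, we get

$$
\|c-\theta^*\|^2\le\nu\|v'\|^2+N+C\sqrt{\nu(\delta(c)+\varepsilon\nu)}+C\delta(c)\tag{15}
$$

on the good event.

The point $c^\circ=Q(Y)$ has $\delta(c^\circ)\le1$. For small $\varepsilon_0$, it is therefore a codeword, by (15) and (8). Also $\|Y-c^\circ\|^2\le C\nu$, by (7) and (13). From $H(\ddot c)\le H(c^\circ)$ and (14),

$$
(1-C\varepsilon)\|Y-\ddot c\|^2\le\|Y-c^\circ\|^2+C\varepsilon\nu .
$$

Hence $\delta(\ddot c)\le C\varepsilon\nu$. Now (15) and (9) give

$$
\|\ddot v-v^*\|_A^2=\|\ddot c-\theta^*\|^2+\|v''\|_A^2\le\nu+N+C\sqrt\varepsilon\,\nu .
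$$

Off the good event, the left side is at most $16a_1\le16e^\ell$, which contributes at most $C$ to the expectation. The risk bound follows from (2).

*Step 3: Redundancy.* For all data,

$$
2\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)}=H(\ddot c)+\big(\|Zv''\|^2+2\boldsymbol\xi^TZv''\big)+2\alpha L .
$$

The term in parentheses has mean at most $\nu\|v''\|^2$. On the good event, (7), (13) and (14) give

$$
H(\ddot c)\le H(c^\circ)\le\nu\|v'\|^2-N+C\varepsilon\nu .
$$

Off it, we use $H(\ddot c)\le H(0)\le\|\mathbf y\|^2$. Assumption 1 gives $(\mathbb E\|\mathbf y\|^4)^{1/2}\le Cn\kappa\le Ce^{2\ell}$, so this case contributes at most $C$ by the Cauchy–Schwarz inequality. The redundancy is thus at most $(\nu-N)/2+\alpha L+C\varepsilon\nu$, and (6) completes the proof. ∎

### D. Proof of Theorem 3

We bound from below the redundancy plus a small multiple of the risk, averaged over a Gaussian prior. In parts 1 and 2 we may assume that $\mathrm{Red}(\mathcal C)\le\Psi+\nu$ and $\delta\le1$, since the claims are otherwise trivial.

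*Step 1: The prior.* By (3), there are weights $\omega_i$ summing to one such that

$$
\omega_i=\frac\alpha\nu-\frac1{a_i}\ \ (a_i>\nu),\qquad
0\le\omega_i\le\frac{\alpha-1}\nu\ \ (a_i=\nu),\qquad\omega_i=0\ \ (a_i<\nu).
$$

We can arrange that at most one weight lies strictly between $0$ and $(\alpha-1)/\nu$. Then at most $C\nu$ weights are nonzero. Put $\Omega=\operatorname{diag}(\omega_i)$ and $\rho_i=a_i\omega_i$, and draw the true parameter as $v\sim\mathcal N(0,(1-\varepsilon)\Omega)$. Since $\max_i\omega_i\le\alpha/\nu$, (10) gives

$$
\Pr\{v\notin V\}\le2e^{-\varepsilon^2\nu/C}\le Ce^{-8\ell}.\tag{16}
$$

Fix $x^n\in\mathcal E$ and diagonalize the covariance of $f=Zv$ in $\mathbb R^n$. Its nonzero eigenvalues $\hat\rho_i$ are those of $(1-\varepsilon)\Omega^{1/2}Z^TZ\Omega^{1/2}$. On the support of $\Omega$ we have $A+\nu I\preceq2A$. So by (11), the $\hat\rho_i$ can be matched with the nonzero $\rho_i$ in such a way that $|\hat\rho_i/\rho_i-1|\le C\varepsilon$.

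In this basis the coordinates $y_i$ of $\mathbf y=f+\boldsymbol\xi$ are independent. Let $\hat f=Z\ddot v$. Given $x^n$, Kraft's inequality and independence imply

$$
\mathbb E\,L(\ddot v)\ge I(\mathbf y;\ddot v)\ge\sum_{i=1}^nI(y_i;\hat f_i),\tag{17}
$$

where $I(\cdot\,;\cdot)$ denotes mutual information.

*Step 2: One coordinate.* Drop the index $i$. Let $f$ have variance $\rho$, and put $\beta=\rho/(1+\rho)$. For $t\in[0,1]$, consider

$$
S_t=\tfrac12\mathbb E(y-\hat f)^2-\tfrac12+\alpha I(y;\hat f)+\tfrac t2\mathbb E(\hat f-f)^2 .
$$

Since $f-\beta y$ is independent of $\mathbf y$, we have $\mathbb E(\hat f-f)^2=\beta+\mathbb E(\hat f-\beta y)^2$. Moreover,

$$
(y-\hat f)^2+t(\hat f-\beta y)^2=(1+t)\Big(\hat f-\frac{1+t\beta}{1+t}\,y\Big)^2+\frac{t(1-\beta)^2}{1+t}\,y^2 .
$$

Define $\Phi(u)=\min_{0<r\le u}\{\frac r2+\frac\alpha2\log\frac ur\}$. Reproducing a Gaussian variable of variance $u$ with mean square error $r$ requires mutual information at least $\frac12\log_+(u/r)$. Therefore

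$$
S_t\ge\Phi\Big((1+\rho)\frac{(1+t\beta)^2}{1+t}\Big)+\frac{t(1-\beta)}{2(1+t)}+\frac{t\beta-1}2 .
$$

The right side is zero when $\rho=0$. In general, $x\mapsto\Phi(e^x)$ is convex with derivative $\frac12\min\{e^x,\alpha\}$. We also have

$$
2\log(1+t\beta)-\log(1+t)\ge t(2\beta-1)-t^2,\qquad \frac t{1+t}\ge t-t^2 .
$$

It follows that

$$
S_t\ge\phi(\rho)+\frac t2\chi(\rho)-\alpha t^2,\tag{18}
$$

where $\phi(\rho)=\Phi(1+\rho)-\frac12$ and $\chi(\rho)=1+(2\beta-1)\min\{1+\rho,\alpha\}$. Explicitly, $2\phi(\rho)=\chi(\rho)=\rho$ for $\rho\le\alpha-1$, and otherwise

$$
2\phi(\rho)=\alpha-1+\alpha\log\frac{1+\rho}\alpha,\qquad\chi(\rho)=\alpha+1-\frac{2\alpha}{1+\rho}.
$$

*Step 3: Summation.* For $i\le D$ we have $1+\rho_i=\alpha a_i/\nu$, so

$$
2\phi(\rho_i)=\alpha\log\frac{a_i}\nu+\nu\omega_i-\Big(1-\frac\nu{a_i}\Big),\qquad
\chi(\rho_i)=\nu\omega_i+\Big(1-\frac\nu{a_i}\Big).
$$

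For $i>D$, both $2\phi(\rho_i)$ and $\chi(\rho_i)$ equal $\nu\omega_i$. Hence $\sum_i\phi(\rho_i)=\Psi$ and $\sum_i\chi(\rho_i)=\nu+N$. Both functions are $\alpha$-Lipschitz in $\log\rho$, so replacing $\rho_i$ by $\hat\rho_i$ changes these sums by at most $C\varepsilon\nu$. Applying (18) to the at most $C\nu$ nonzero coordinates and using (17), we find for $x^n\in\mathcal E$ that

$$
\mathbb E\Big[\log\frac{p_v(y^n|x^n)}{q(y^n|x^n)}+\frac t2\|Z(\ddot v-v)\|^2\,\Big|\,x^n\Big]\ge\Psi+\frac t2(\nu+N)-C(\varepsilon+t^2)\nu.\tag{19}
$$

For $x^n\notin\mathcal E$ the left side is nonnegative, because $q$ integrates to at most one. By (4), discarding these inputs costs at most $C$.

Next we remove the parameters outside $V$. Let $R(v)$ be the redundancy at $v$. From $\frac12\|Zv+\boldsymbol\xi-Zu\|^2\le\|Zv\|^2+\|\boldsymbol\xi-Zu\|^2$ we get

$$
R(v)\le2R(0)+\frac n2+\|v\|_A^2\le Ce^\ell(1+\|v\|^2).
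$$

For a bounded code, $\|\ddot v-v\|_A^2$ is also at most $Ce^\ell(1+\|v\|^2)$. By (16), the event $v\notin V$ contributes at most $C$ to either average.

Taking $t=0$ in (19) now proves part 1. For a bounded code, (11) gives on $\mathcal E$

$$
\|Z(\ddot v-v)\|^2\le(1+C\varepsilon)\|\ddot v-v\|_A^2+C\varepsilon\nu(1+\|v\|^2).\tag{20}
$$

Consequently,

$$
\mathrm{Red}(\mathcal C)+t(1+C\varepsilon)\,n\,\mathrm{Risk}(\mathcal C)\ge\Psi+\frac t2(\nu+N)-C(\varepsilon+t^2)\nu .
$$

The choice $t=\sqrt{(\delta+\varepsilon)/2}$ proves part 2.

For part 3, we may assume $\hat v\in V$, since projection onto $V$ in the seminorm $\|\cdot\|_A$ does not increase the loss. Given $x^n\in\mathcal E$, the Bayes risk for the loss $\|Z(\hat v-v)\|^2$ is at least $\sum_i\hat\rho_i/(1+\hat\rho_i)$. The formulas above show that $\chi(\rho)\le(1+\alpha)\rho/(1+\rho)$. So this sum is at least $(\nu+N-C\varepsilon\nu)/(1+\alpha)$, and we conclude by (16) and (20) as before. ∎

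## IV. Simple ReLU Networks

We now take $x\sim\mathcal N(0,I_d)$ and $X=\varphi(W^Tx)$, where $W\in\mathbb R^{d\times m}$ is nonzero and $\varphi(u)=\max\{u,0\}$ acts on each coordinate. This is the model of [1].

### A. Spectrum of the Fisher Information Matrix

For every $W$ we have $\operatorname{tr}J=\|W\|_F^2/2$. The ratio $\|W^Tx\|^2/\|W\|_F^2$ is a convex combination of squares of standard Gaussian variables. Since $\|X\|\le\|W^Tx\|$, Jensen's inequality gives

$$
\mathbb E\exp\big(\|X\|^2/(3\|W\|_F^2)\big)\le\sqrt3.\tag{21}
$$

For explicit constants, suppose that the columns of $W$ are $g_j/\sqrt m$, with independent $g_j\sim\mathcal N(0,I_d)$ and $d\ge2$. Regard $\psi_g(x)=\varphi(g^Tx)$ as an element of $L^2(\mathcal N(0,I_d))$. The nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $J$ are those of $m^{-1}\sum_j\psi_{g_j}\otimes\psi_{g_j}$. We denote the mean of this operator by $J_\infty$, and we extend the sequence $\mu_i$ by zeros.

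Let $Y_{kl}$ be the spherical harmonics of degree $k$, orthonormal for the uniform probability measure. The Funk–Hecke expansion of the ReLU [6, Appendix D] reads, in this normalization,

$$
\psi_g(x)=\frac{\|g\|\,\|x\|}{d}\sum_{k,l}\pm\sqrt{\tau_k}\;Y_{kl}\Big(\frac g{\|g\|}\Big)Y_{kl}\Big(\frac x{\|x\|}\Big).
$$

Here $\tau_1=1/4$, $\tau_k=0$ for odd $k\ge3$, and

$$
\tau_k=\left(\frac{d\,\Gamma(d/2)\,\Gamma((k-1)/2)}{4\pi\,\Gamma((k+d+1)/2)}\right)^2\qquad\text{for even }k.\tag{22}
$$

Thus the $\tau_k$ are the eigenvalues of $J_\infty$. List them with multiplicity as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and put $\mathrm{df}(t)=\sum_i\tau_{(i)}/(\tau_{(i)}+t)$. By the addition theorem,

$$
\|(J_\infty+t)^{-1/2}\psi_g\|^2=\mathrm{df}(t)\,\|g\|^2/d .
$$

Apply Lemma 2 to the $m$ vectors $m^{-1/2}(J_\infty+t)^{-1/2}\psi_{g_j}$, with $\eta=3\,\mathrm{df}(t)/m$ and with $\log m$ in place of $\ell$. If $m\to\infty$ and $\mathrm{df}(t)\log^2m/m\to0$, the min-max principle shows that, with probability tending to one,

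$$
|\mu_i-\tau_{(i)}|\le o(1)\,(\tau_{(i)}+t)\qquad\text{uniformly in }i.\tag{23}
$$

### B. Risk Bound for Simple ReLU Networks

**Theorem 4.** *Let $d$, $m$, $n$ and $W\ne0$ be arbitrary, and let $\mathcal C_n$ be the code of Section III-B.*

1. *For all $v^*\in V$ and $0<\lambda\le1-1/\alpha$,*
$$
\mathbb E\,d_\lambda(p^*,\ddot p)\le\frac{\Psi+N/2+C\ell\sqrt\nu}{n}\le C\Big(\frac{\|W\|_F}{\sigma\sqrt n}+\frac{\ell^2}n\Big).
$$
2. *Put $\kappa=\max\{1,3\|W\|_F^2/\sigma^2\}$, and suppose that $\varepsilon=\ell\sqrt{\kappa/\nu}\le\varepsilon_0$. Then*
$$
|\mathrm{Red}(\mathcal C_n)-\Psi|\le C\varepsilon\nu,\qquad
\Big|\mathrm{Risk}(\mathcal C_n)-\frac{\nu+N}{2n}\Big|\le\frac{C\sqrt\varepsilon\,\nu}{n},
$$
*and the three lower bounds of Theorem 3 hold. For every $\lambda\in(0,1)$, the Rényi risk is at most $\lambda\,\mathrm{Risk}(\mathcal C_n)$.*

In the next statement, $\sim$ means that the ratio tends to one in probability over $W$.

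**Corollary 1.** *Let the entries of $W$ be independent $\mathcal N(0,1/m)$ variables, let $\sigma$ be fixed, and let $n\to\infty$. In both of the following cases, $\varepsilon\to0$ in probability.*

1. *Let $d\ge2$ be fixed and $m\ge\sqrt n$. Put*
$$
\gamma=\frac{d-1}{2d+1},\qquad b_d=\frac{2^{d-1}}{(d-1)!}\Big(\frac{d\,\Gamma(d/2)}{4\pi}\Big)^{2(d-1)/(d+2)} .
$$
*Then*
$$
D\sim b_d^{1-\gamma}\Big(\frac n{(\alpha-\gamma)\sigma^2}\Big)^\gamma,\qquad
\mathrm{Red}(\mathcal C_n)\sim\frac{\alpha-\gamma}{2\gamma}D,\qquad
\mathrm{Risk}(\mathcal C_n)\sim\frac{(1+\alpha-2\gamma)D}{2n}.
$$
2. *Let $n/d^3\to\infty$, $n/d^5\to0$ and $m\ge n$. Then $D=d(d+3)/2$ with probability tending to one, and*
$$
\mathrm{Risk}(\mathcal C_n)\sim\frac{(1+\alpha)d^2}{4n}.
$$

### C. Proofs of Theorem 4 and Corollary 1

Part 1 of Theorem 4 follows from Theorem 1, part 1 of Theorem 2, and (4). In part 2, Assumption 1 holds by (21). The claims then follow from Theorem 2, Theorem 3 with $\delta=C\varepsilon$, and (2). ∎

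For the corollary, write $\bar n=n/\sigma^2$ and note that $\|W\|_F^2\sim d$.

In case 1, put $p=(d-1)/(d+2)$, so that $\gamma=p/(1+p)$. By (22),

$$
\tau_k\sim\Big(\frac{d\,\Gamma(d/2)}{4\pi}\Big)^2\Big(\frac k2\Big)^{-(d+2)}\qquad\text{for even }k\to\infty .
$$

The harmonics of even degree at most $k$ span a space of dimension $\binom{k+d-1}{d-1}\sim k^{d-1}/(d-1)!$. Hence $\#\{i:\tau_{(i)}>t\}\sim b_dt^{-p}$ as $t\to0$, and $\mathrm{df}(t)=O(t^{-p})$.

Since $\gamma<1/2$, (23) applies with $t=\bar n^{\gamma-1}$. For each fixed $u>0$, the number $D_u$ of eigenvalues $a_i$ above $\nu_u=u\bar n^\gamma$ therefore satisfies $D_u\sim b_du^{-p}\bar n^\gamma$. Also $D_{ru}=O(r^{-p}\bar n^\gamma)$ uniformly in $r\ge1$. Dominated convergence gives

$$
\sum_{a_i>\nu_u}\Big(1-\frac{\nu_u}{a_i}\Big)=\int_1^\infty\frac{D_{ru}}{r^2}\,dr\sim(1-\gamma)D_u,\qquad
\sum_{a_i>\nu_u}\log\frac{a_i}{\nu_u}=\int_1^\infty\frac{D_{ru}}{r}\,dr\sim\frac{D_u}p.\tag{24}
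$$

In particular, $F(\nu_u)\sim(\alpha-\gamma)D_u$. All these sums are monotone in $u$, so (3) yields

$$
\nu\sim\big((\alpha-\gamma)b_d\big)^{1-\gamma}\bar n^\gamma\sim(\alpha-\gamma)D,
$$

and (24) also holds at the level $\nu$. Thus $N\sim(1-\gamma)D$ and $2\Psi\sim(\alpha/\gamma-1)D$. Finally $\varepsilon=O(n^{-\gamma/2}\log n)$, and Theorem 4 applies.

In case 2, (22) gives $\tau_0\sim d/(2\pi)$, $\tau_2=\tau_0/(d+1)^2$, and $\tau_k\le\tau_4=\tau_2/(d+3)^2$ for $k\ge3$. The degrees $0,1,2$ have total multiplicity $D_0=d(d+3)/2$. Take $t=d^2/\bar n$. Then $\mathrm{df}(t)\le\operatorname{tr}J_\infty/t=\bar n/(2d)$, so (23) applies. It shows that $a_{D_0}/d^2\to\infty$ and $a_{D_0+1}/d^2\to0$. By (3), $D=D_0$, $\nu\sim\alpha D_0$ and $N\sim D_0$. Since $\varepsilon=O(d^{-1/2}\log d)$, Theorem 4 again applies. ∎

### D. Remarks on the Risk Bound

*Comparison with Theorem 1.* By Theorem 3, the worst-case bound that Theorem 1 gives for any two-stage code is at least $(\Psi-C\varepsilon\nu)/n$. In case 2 of Corollary 1, this exceeds the actual risk of our estimator by a factor of order $\log(n/d^3)$. Our bound therefore cannot be obtained by inserting a better code into Theorem 1.

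*The cost of optimal compression.* Consider the estimator that fits the first $D$ coordinates by least squares, multiplies coordinate $i$ by $w_i=1-\nu/a_i$, and projects onto $V$ in $\|\cdot\|_A$. By (12), the least squares fit is within $C\varepsilon\sqrt\nu$ of $\theta^*+\zeta$ on the good event. Its risk is therefore at most $(\nu+\sum_{i\le D}w_i^2+C\varepsilon\nu)/(2n)$.

In case 1 of Corollary 1, a positive fraction of the first $D$ eigenvalues lies in $[2\nu,3\nu]$, so $N-\sum_{i\le D}w_i^2$ is of order $\nu$. Hence, for these networks, no bounded two-stage code is asymptotically minimax for both compression and estimation. Theorem 4 identifies the smallest risk that remains possible under optimal compression.

*Scope.* The exact constants require $\nu\gg\kappa\ell^2$. For smaller $\nu$ we have only part 1 of Theorem 4. The risk converse concerns the Kullback–Leibler divergence. The code uses the exact eigenbasis of $J$ and is obtained by a probabilistic argument, and we do not give an efficient encoder.

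### E. Model Misspecification

Suppose that $y=f^*(x)+\sigma\xi$ with $f^*$ square integrable. As in [1, Theorem 5], assume that a minimizer $\tilde v$ of $D_{KL}(p^*\|p_v)$ over $V$ satisfies $\|\tilde v\|<1$. The gradient vanishes there, so

$$
D_{KL}(p^*\|p_v)=D_{KL}(p^*\|p_{\tilde v})+\frac{\|v-\tilde v\|_A^2}{2n}\qquad\text{for all }v\in\mathbb R^m .
$$

Comparison with the codeword $Q(\theta(\tilde v))$ shows that part 1 of Theorem 4 remains valid with $D_{KL}(p^*\|p_{\tilde v})$ added to both bounds.

## Appendix A: Proof of Lemma 1

If $k=1$, take $\mathcal U=\{1\}$ and use $|c-\theta|^2\le2\delta(c)+2\zeta^2$. Let $k\ge2$, and let $\mathcal U$ consist of $M$ independent uniform unit vectors. We show that both properties hold with positive probability.

*Covering.* For $Y\ne0$ and a unit vector $u$, put $S=1-\langle u,Y\rangle^2/\|Y\|^2$. For uniform $u$, $S$ has the Beta$(\frac{k-1}2,\frac12)$ distribution. The ratio $\Pr\{S\le r\}/r^{(k-1)/2}$ increases on $(0,1]$ from $\mathbb E|u_1|\ge1/k$ to $1$. Therefore

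$$
k^{-1}r^{(k-1)/2}\le\Pr\{S\le r\}\le r^{(k-1)/2}.\tag{25}
$$

Each half-space $\{u:\langle u,Y\rangle\ge\sqrt{1-s}\,\|Y\|\}$ thus has probability at least $p_0=s^{(k-1)/2}/(2k)$.

We use the $\epsilon$-net theorem [21]: with probability at least $3/4$, a sample of $C(k+1)p_0^{-1}\log(2/p_0)$ or more independent points meets every half-space of $\mathbb R^k$ that has probability at least $p_0$. Since $\log(2/p_0)\le CkT$ and $k\le e^T$, property 1 holds with probability at least $3/4$ for some

$$
M\le e^{C_1T}s^{-(k-1)/2},
$$

where $C_1$ is an absolute constant.

*Bad pairs.* Fix $\theta\in\Theta$. By (10) and the Gaussian tail bound, the event

$$
\mathcal G=\big\{\|\zeta\|^2\le k+C\sqrt{kT}+CT,\quad|\langle\theta,\zeta\rangle|\le C\sqrt T\|\theta\|\big\}
$$

has probability at least $1-e^{-T}$. Define

$$
c_u=\langle u,Y\rangle u,\qquad\delta_u=(S-s)_+\|Y\|^2,\qquad E_u=\sqrt{B(\delta_u+T)}+\delta_u+T .
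$$

Call $(u,\zeta)$ *bad* if $\zeta\in\mathcal G$ and

$$
\|c_u-\theta\|^2>s\|\theta\|^2+(1-s)k+C_2E_u .
$$

Let $\pi_\theta(u)$ be the probability over $\zeta$ that $(u,\zeta)$ is bad. We claim that, for a large absolute constant $C_2$,

$$
\sup_u\pi_\theta(u)\le e^{-3T},\qquad M\,\mathbb E_u\pi_\theta(u)\le e^{-3T}.\tag{26}
$$

*First bound in (26).* Fix $u$, and let $P$ be the projection onto $u^\perp$. Then

$$
\|c_u-\theta\|^2=\|P\theta\|^2+\langle u,\zeta\rangle^2 .
$$

Expanding $\|PY\|^2\le s\|Y\|^2+\delta_u$ and discarding the term $(s-1)\|\zeta\|^2\le0$ gives

$$
\|P\theta\|^2\le s\|\theta\|^2+\delta_u+2s\langle\theta,\zeta\rangle-2\langle P\theta,\zeta\rangle+\langle u,\zeta\rangle^2 .
$$

Outside a probability $e^{-3T}$, we have $\langle u,\zeta\rangle^2\le CT$ and $|\langle P\theta,\zeta\rangle|\le C\sqrt T\|P\theta\|$. If also $\zeta\in\mathcal G$, then

$$
\|P\theta\|^2\le s\|\theta\|^2+CE_u+C\sqrt T\|P\theta\| .
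$$

This first implies $\|P\theta\|^2\le C(B+\delta_u+T)$. Substituting back gives $\|P\theta\|^2\le s\|\theta\|^2+CE_u$, so the pair is not bad.

*Second bound in (26).* Fix $\zeta\in\mathcal G$ with $Y\neq0$, and let $u$ be uniform. We can write

$$
c_u=(1-S)Y+\sqrt{S(1-S)}\,\|Y\|\,z,
$$

where $z$ is uniform on the unit sphere of $Y^\perp$ and independent of $S$. Expanding the square gives

$$
\|c_u-\theta\|^2=S\|\theta\|^2+(1-S)\|\zeta\|^2+2\sqrt{S(1-S)}\,\|Y\|\langle z,\zeta\rangle.\tag{27}
$$

Put $\Lambda=\frac{k-1}2\log(S/s)$ and $T'=(C_1+3)T+2$. By (25), $\Pr\{\Lambda\le r\}\le s^{(k-1)/2}e^r$ for all real $r$. Hence

$$
\mathbb E\,e^{-2\Lambda_+}=\int_0^\infty2e^{-2r}\Pr\{\Lambda\le r\}\,dr\le2s^{(k-1)/2}.
$$

The spherical cap bound gives $\Pr\{\langle z,\zeta\rangle>\|\zeta\|\sqrt{2r/(k-1)}\}\le e^{-r}$. We apply it conditionally on $S$ with $r=T'+2\Lambda_+$. Outside a probability $3e^{-T'}s^{(k-1)/2}\le e^{-3T}/M$, we then have

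$$
\Lambda>-T',\qquad
\langle z,\zeta\rangle_+^2\le\|\zeta\|^2\min\Big\{1,\frac{2T'}{k-1}+2\log_+\frac Ss\Big\}.\tag{28}
$$

We check that (28) excludes a bad pair. On $\mathcal G$,

$$
\|\zeta\|^2\le C(k+T),\qquad\|\zeta\|^2\min\{1,T/k\}\le CT,\qquad S\|Y\|^2\le C(B+T)+\delta_u .
$$

The inequality $\min\{1,\log r\}\le2(1-1/r)$ for $r\ge1$ gives $S\|Y\|^2\min\{1,\log_+(S/s)\}\le2\delta_u$. Consequently,

$$
S\|Y\|^2\langle z,\zeta\rangle_+^2\le CT(B+T+\delta_u)+C(k+T)\delta_u\le CE_u^2,
$$

so the last term of (27) is at most $CE_u$.

The other two terms of (27) add up to

$$
s\|\theta\|^2+(1-s)\|\zeta\|^2+(S-s)(\|\theta\|^2-\|\zeta\|^2).
$$

If $S<s$, then $s-S\le\min\{1,2T'/(k-1)\}$ by (28), so the last product is at most $CT$. If $S\ge s$, then $\|\theta\|^2-\|\zeta\|^2\le\|Y\|^2+2\|Y\|\|\zeta\|$ bounds it by $\delta_u+2\sqrt{\delta_u}\|\zeta\|\le CE_u$. Finally, $(1-s)\|\zeta\|^2\le(1-s)k+CE_u$ on $\mathcal G$. So the pair is not bad, and Fubini's theorem completes the proof of (26).

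*One set for all $\theta$.* By (26), the $M$ independent variables $e^{3T}\pi_\theta(u)$, $u\in\mathcal U$, lie in $[0,1]$, and their means add up to at most one. The exponential of their sum therefore has mean at most $e^{e-1}<e^2$. By Markov's inequality and a union bound, with probability at least $1-e^{-2}$,

$$
\sum_{u\in\mathcal U}\pi_\theta(u)\le e^{-3T}(4+\log|\Theta|)\le e^{-T}\qquad\text{for all }\theta\in\Theta .
$$

Fix a set $\mathcal U$ that satisfies both this and property 1. For each $\theta\in\Theta$, with probability at least $1-2e^{-T}$, the event $\mathcal G$ occurs and no pair $(u,\zeta)$ with $u\in\mathcal U$ is bad.

On this event, let $c\in\mathbb Ru$ with $u\in\mathcal U$. Since $\operatorname{dist}(Y,\mathcal L)^2\le\min\{S,s\}\|Y\|^2$, Pythagoras' theorem gives $\delta(c)\ge\|c-c_u\|^2+\delta_u$. In particular, $\|c_u-\theta\|^2\le C(B+\delta(c)+T)$. Property 2 now follows from

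$$
\|c-\theta\|^2\le\|c_u-\theta\|^2+2\sqrt{\delta(c)}\,\|c_u-\theta\|+\delta(c).\qquad∎
$$

## Appendix B: Proof of Lemma 2

The operator norm is the increasing limit of the norms of finite-dimensional compressions, so we may assume that the dimension is finite. We use [22, Theorem 7.7.1]. If $M_t$ are independent centered symmetric matrices with $\|M_t\|_2\le b$ and $\sum_t\mathbb EM_t^2\preceq\Xi$, then for $r\ge\|\Xi\|_2^{1/2}+b/3$,

$$
\Pr\Big\{\Big\|\sum_tM_t\Big\|_2\ge r\Big\}\le\frac{8\operatorname{tr}\Xi}{\|\Xi\|_2}\exp\Big(-\frac{r^2/2}{\|\Xi\|_2+br/3}\Big).
$$

Put $b=10\eta\ell$, and replace $\psi_t$ by zero when $\|\psi_t\|^2>b$. This changes the sum with probability at most $2ne^{-10\ell}$. It changes the mean by at most $2n(b+\eta)e^{-10\ell}\le C\eta$ in norm.

The centered truncated summands have norm at most $b$, and their squares have total mean $\preceq b\Sigma$. Take $\Xi=b(\Sigma+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Then $b\le\|\Xi\|_2\le2b$ and $\operatorname{tr}\Xi/\|\Xi\|_2\le n\eta+1\le2e^\ell$. For $r=C\ell\sqrt\eta$ with a large $C$, the exponential factor is at most $e^{-9\ell}$, because $\ell\sqrt\eta\le1$. ∎
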